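\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{algorithm}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Bs}{B_\star}
\newcommand{\Ts}{T_\star}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\one}[1]{\mathbb{I}_{\{#1\}}}

\title{Minimax regret for stochastic shortest paths\\ with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

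\begin{document}

\maketitle

\begin{abstract}
We consider stochastic shortest path problems whose costs and transitions are unknown linear functions of a $d$-dimensional side information vector, chosen by an adaptive adversary before each of $K$ episodes. For general costs, the best regret bound known for this problem grows as $K^{2/3}$.

We give a polynomial-time algorithm whose regret has leading term $\tO(\Bs dS\sqrt{AK})$, where $S$ and $A$ count the states and actions and $\Bs$ bounds the optimal cost. We prove a matching lower bound for $\log(SA)\lesssim d\le\sqrt{SA}$ and $K\ge d^2S^2A$. In this range the minimax regret is linear in both $d$ and $S$.
\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent pays for its actions until it reaches a goal. We ask how much regret is unavoidable when the costs and the dynamics of each episode depend on a vector of side information, or \emph{context}, revealed at its start.

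Think of a therapy that continues until the patient recovers. The patient's record determines how each drug acts, and the physician may return to the same decision many times. A poor model of a new patient can then prolong the therapy indefinitely.

\citet{PC25} formalized this problem for models that are linear in the context. With $S$ states, $A$ actions, dimension $d$ and $K$ episodes, they proved the regret bounds
\[
\tO\bigl(\Bs^2\Ts\, d^{2/3}SA^{1/3}K^{2/3}\bigr)
\qquad\text{and}\qquad
\tO\Bigl(\sqrt{\Bs^3d^2S^3AK/c_{\min}}\Bigr).
\]
Here $\Bs$ and $\Ts$ bound the expected cost and duration of the optimal policies, and the second bound requires all costs to be at least $c_{\min}$. Without side information the minimax regret is $\widetilde\Theta(\Bs\sqrt{SAK})$ \citep{CEMR21,TZDPVL21}. Playing $d$ unrelated problems gives a lower bound of order $\Bs\sqrt{dSAK}$. This leaves a polynomial gap in each of $K$, $\Bs$, $d$ and $S$.

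Our algorithm builds on the method of \citet{AN14} for loop-free problems. They run a separate regression, with its own design matrix, for every triple of state, action and next state. They then plan optimistically over the resulting box of confidence intervals. This separation is what long episodes call for. To avoid paying for the length of an episode, samples must be weighted by their variance. The variance of the next value depends on a value function that changes with every context, so no single weight suits all future episodes. The variance of one transition indicator involves no value function, and each triple can be given its own weights.

The resulting regret is of order $\Bs dS\sqrt{AK}$. It exceeds $\Bs\sqrt{dSAK}$ by a factor $\sqrt S$, from treating next states separately, and a factor $\sqrt d$, from using confidence ellipsoids. We show that both factors are necessary when $\log(SA)\lesssim d\le\sqrt{SA}$.

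\section{Background}

An SSP has a set $\cS$ of $S$ states, a goal $g\notin\cS$, a set $\cA$ of $A$ actions and a starting state $s_0$. Taking action $a$ in state $s$ incurs a random cost in $[0,1]$ with mean $c(s,a)$. The next state is drawn from a distribution $P(\cdot|s,a)$ on $\cS\cup\{g\}$, and the episode ends at $g$. A policy $\pi:\cS\to\cA$ is \emph{proper} if it reaches $g$ almost surely from every state. Its value $V^\pi(s)$ is its expected total cost from $s$.

Functions on $\cS$ are extended by $V(g)=0$. We write $pV=\sum_{s}p(s)V(s)$ for a distribution $p$, and $\|x\|_N^2=x^\top Nx$. The notation $\tO$ hides logarithmic factors.

We use Ville's inequality: a nonnegative supermartingale started at $w$ ever exceeds $we^{\iota}$ with probability at most $e^{-\iota}$. Together with $e^y\le1+y+y^2$ for $|y|\le1$, it gives a form of Freedman's inequality. If $X_t$ are martingale differences with $|X_t|\le R$, and $0<\lambda\le1/R$ is fixed, then with probability at least $1-e^{-\iota}$,
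\begin{equation}\label{eq:freedman}
\sum_{t\le T}X_t\le\lambda\sum_{t\le T}\E[X_t^2\mid\text{past}]+\frac{\iota}{\lambda}\qquad\text{for all }T.
\end{equation}

\section{The learning problem}

We adopt the model of \citet{PC25}. Contexts lie in the probability simplex $\cX\subset\mathbb{R}^d$. There are $d$ unknown \emph{base} SSPs, and the context $x$ selects their mixture:
\[
P_x(s'|s,a)=x^\top\theta_*(s,a,s'),\qquad c_x(s,a)=x^\top\theta_*(s,a,\cost).
\]
The symbol $\cost$ is an extra index for the cost. There is thus a vector $\theta_*(s,a,j)\in[0,1]^d$ for each of the $\Gamma=SA(S+2)$ \emph{triples} $(s,a,j)$ with $j\in\cS\cup\{g,\cost\}$.

Before episode $k$, an adversary who knows the model and the earlier trajectories announces $x_k\in\cX$. The learner acts in the corresponding SSP until it reaches $g$, and may change its policy at any step. Let $V_x^*$ be the value of an optimal proper policy $\pi_x^*$ for context $x$. The \emph{regret} is
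\[
R_K=(\text{total cost of the $K$ episodes})-\sum_{k=1}^KV^*_{x_k}(s_0),
\]
with $R_K=\infty$ if some episode does not end.

\section{Algorithm}

\begin{algorithm}[t]
\textbf{Input:} $\cS$, $\cA$, $d$, $K$ and a confidence level $\delta\in(0,1)$.

\textbf{Initialization:} Set $\iota=\log(8\Gamma/\delta)$ and $\eta=1/(K^2d^2S^2A)$. For every triple set $N=I$ and $q=0$.

\textbf{For each episode $k=1,\dots,K$:} observe $x_k$ and repeat until the goal is reached:
\begin{enumerate}
\item Start a new epoch if the episode has just begun, or if some $\det N$ has more than doubled during the current epoch.
\item At the start of an epoch, evaluate the intervals \eqref{eq:interval} at $x_k$ and solve \eqref{eq:plan}.
\item In the current state $s$, take an action $a$ that attains the minimum in \eqref{eq:plan}.
\item Observe the cost and the next state. Update every triple $(s,a,j)$ by \eqref{eq:update}.
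\end{enumerate}
\caption{Optimistic learning of shortest paths with side information.}
\label{alg:main}
\end{algorithm}

Each triple $(s,a,j)$ has its own matrix $N$ and vector $q$. We omit the triple from the notation when it is fixed. Let
\[
\htheta=N^{-1}q,\qquad \beta^2=d+2\log\det N+8\iota,\qquad b(x)=\beta\|x\|_{N^{-1}}.
\]
The confidence interval for $f(x)=x^\top\theta_*$ has endpoints
\begin{equation}\label{eq:interval}
f^-(x)=\max\{x^\top\htheta-b(x),0\},\qquad f^+(x)=\max\{x^\top\htheta,0\}+b(x).
\end{equation}
A visit to $(s,a)$ under context $x$ yields a response $y\in[0,1]$ with mean $f(x)$. For $j=\cost$ this is the observed cost, and otherwise it is the indicator that the next state is $j$. The update is
\begin{equation}\label{eq:update}
N\leftarrow N+\frac{xx^\top}{f^+(x)},\qquad q\leftarrow q+\frac{xy}{f^+(x)},
\end{equation}
where $f^+(x)$ is computed just before the update. When the interval is valid, $f^+(x)$ bounds both the variance of $y$ and the error of the current prediction. Weighting by these two quantities is an idea of \citet{ZG22}.

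At the start of an epoch, let $\cP(s,a)$ be the set of distributions $p$ on $\cS\cup\{g\}$ such that each $p(s')$ lies in the interval of $(s,a,s')$. Let $c^-(s,a)$ be the lower endpoint for $(s,a,\cost)$. The algorithm computes a solution $V\ge0$ of
\begin{equation}\label{eq:plan}
V(s)=\min_{a\in\cA}\Bigl\{c^-(s,a)+\eta+\min_{p\in\cP(s,a)}pV\Bigr\},\qquad s\in\cS.
\end{equation}
The small extra cost $\eta$ discourages free loops. Section~\ref{sec:dp} shows that, when the intervals are valid, a solution exists and can be found in polynomial time. If that procedure fails, the algorithm acts arbitrarily.

\section{Analysis}

We need one assumption. The algorithm does not know the constants in it.

\begin{assumption}\label{ass:proper}
Every $x\in\cX$ admits a proper policy. From every state, $\pi_x^*$ has expected cost at most $\Bs$ and expected duration at most $\Ts$, where $\Bs\ge1$.
\end{assumption}

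\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:proper} and against any adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} completes all episodes and
\[
R_K=\OO\Bigl(\Bs dS\sqrt{AK}\,\Lambda+\Bs d^2S^2A\,\Lambda^2+\frac{\Ts}{K}\Lambda^2\Bigr),
\qquad\Lambda=\log\frac{2dSAK\Bs\Ts}{\delta}.
\]
\end{theorem}

The proof rests on three lemmas. The first shows that the intervals are valid. It tracks the estimation error one sample at a time, as in \citet{DHK08}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\Gamma e^{-\iota}$, we have $|x^\top(\htheta-\theta_*)|\le b(x)$ at all times, for all triples and all $x\in\cX$. In particular,
\begin{equation}\label{eq:valid}
f-2b\le f^-\le f\le f^+\le f+2b.
\end{equation}
\end{lemma}

\begin{proof}
Fix a triple and let $Q=\|\htheta-\theta_*\|_N^2$. Initially $Q\le d$. By the Cauchy--Schwarz inequality, it suffices to show that $Q\le\beta^2$ at all times.

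Consider an update before which $Q\le\beta^2$. Put
\[
u=f^+(x),\qquad e=x^\top(\htheta-\theta_*),\qquad\epsilon=y-f(x),\qquad h=\|x\|_{N^{-1}}^2/u.
\]
The update adds $x\epsilon/u$ to $N(\htheta-\theta_*)$. By the Sherman--Morrison formula, $Q$ increases by
\[
\xi-\frac{e^2}{u(1+h)},\qquad\text{where}\quad\xi=\frac{2e\epsilon+h\epsilon^2}{u(1+h)}.
\]
We have $|e|\le b(x)\le u$ and $h\le b(x)^2/u\le u$, so $|\xi|\le3$. Conditionally on the past, $\E\epsilon=0$ and $\E\epsilon^4\le\E\epsilon^2\le f(x)\le u$. Therefore
\[
\E\xi\le\frac{h}{1+h},\qquad\E\xi^2\le\frac{8e^2}{u(1+h)}+\frac{2h}{1+h},
\]
and
\[
8\log\E\exp(\xi/8)\le\E\xi+\frac{\E\xi^2}{8}\le\frac{e^2}{u(1+h)}+2\log(1+h).
\]
The update adds $\log(1+h)$ to $\log\det N$. Hence $\exp\bigl((Q-2\log\det N)/8\bigr)$, stopped when $Q$ first exceeds $\beta^2$, is a supermartingale. It starts at no more than $\exp(d/8)$, and it exceeds $\exp(d/8+\iota)$ if it is stopped. Ville's inequality and a union bound finish the proof.
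\end{proof}

Number the steps $t=1,2,\dots$ across episodes, and let $(s_t,a_t,s'_t)$ be the transition at step $t$. Let $\bar b_{t,j}$ and $\bar f^+_{t,j}$ be the values of $b$ and $f^+$ for the triple $(s_t,a_t,j)$ and the current context, as computed at the start of the current epoch. Define
\[
\omega_{t,j}=\frac{\bar b_{t,j}^{\,2}}{\bar f^+_{t,j}},\qquad
\omega_t=\sum_j\omega_{t,j},\qquad
\Lambda_T=\iota+\log(1+T),\qquad
\Omega_T=300\,\Gamma d^2\Lambda_T^2.
\]

\begin{lemma}\label{lem:widths}
On the event of Lemma~\ref{lem:conf}, suppose that the algorithm takes at least $T$ steps. Then $\sum_{t\le T}\omega_t\le\Omega_T$. Moreover, at most $\Omega_T-1$ epochs begin in the middle of an episode during these steps.
\end{lemma}

\begin{proof}
Fix a triple. Since $f^+(x)\ge\|x\|_{N^{-1}}\ge\|x\|/\sqrt{\tr N}$ and $\|x\|\le1$, an update adds at most $\sqrt{\tr N}$ to $\tr N$. Thus $\sqrt{\tr N}\le\sqrt d+T/2$ throughout the first $T$ steps, and
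\[
\log\det N\le d\log(\tr N/d)\le2d\Lambda_T,\qquad\beta^2\le9d\Lambda_T.
\]
The determinant can therefore double at most $3d\Lambda_T$ times. Summing over triples gives the second claim.

With $h$ as in the previous proof, $h\le\|x\|_{N^{-1}}\le1$, so $h\le2\log(1+h)$. Summing over the updates of the triple,
\[
\sum\frac{b(x)^2}{f^+(x)}=\sum\beta^2h\le9d\Lambda_T\cdot4d\Lambda_T.
\]
It remains to compare current quantities with those at the start of the epoch, which carry a bar. We have $N\succeq\bar N$ and $\det N\le2\det\bar N$. Hence $N\preceq2\bar N$ and $\bar\beta^2\le\beta^2\le2\bar\beta^2$, so $b$ and $\bar b$ are within a factor $\sqrt2$ of each other. By \eqref{eq:valid},
\[
f^+\le f+2b\le\bar f^++2\sqrt2\,\bar b\le4\bar f^+.
\]
Thus $\bar b^2/\bar f^+\le8b^2/f^+$, and $\sum_{t\le T}\omega_t\le288\,\Gamma d^2\Lambda_T^2$.
\end{proof}

Let $V_t$ be the solution of \eqref{eq:plan} in use at step $t$, and let $x$ be the current context. When the intervals are valid, Lemma~\ref{lem:dp} below gives
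\begin{equation}\label{eq:optimism}
0\le V_t\le V^*_x+\eta\Ts\le B,\qquad\text{where }B=\Bs+\eta\Ts.
\end{equation}
Write $c_t=c_x(s_t,a_t)$ and $P_t=P_x(\cdot|s_t,a_t)$. The variance of the next value and the Bellman error are
\[
v_t=P_tV_t^2-(P_tV_t)^2,\qquad e_t=c_t+\eta+P_tV_t-V_t(s_t).
\]

\begin{lemma}\label{lem:step}
On the event of Lemma~\ref{lem:conf}, $0\le e_t\le2\sqrt{\omega_t(v_t+c_t)}+4B\omega_t$.
\end{lemma}

\begin{proof}
Let $p\in\cP(s_t,a_t)$ minimize $pV_t$. Then
\[
e_t=\bigl(c_t-c^-(s_t,a_t)\bigr)+\sum_{s'}\bigl(P_t(s')-p(s')\bigr)\bigl(V_t(s')-P_tV_t\bigr).
\]
Both terms are nonnegative, the second because $P_t\in\cP(s_t,a_t)$. Put $f_{s'}=P_t(s')$, $w_{s'}=|V_t(s')-P_tV_t|$, $f_\cost=c_t$ and $w_\cost=1$. By \eqref{eq:valid}, $e_t\le2\sum_j\bar b_{t,j}w_j$.

Also by \eqref{eq:valid}, $\bar b_{t,j}^{\,2}\le\omega_{t,j}(f_j+2\bar b_{t,j})$, which implies $\bar b_{t,j}\le\sqrt{\omega_{t,j}f_j}+2\omega_{t,j}$. Since $w_j\le B$ and $\sum_jf_jw_j^2=v_t+c_t$, the claim follows from the Cauchy--Schwarz inequality.
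\end{proof}

We now combine the lemmas. Bounding the total variance by the total cost is a standard step for SSPs; see \citet{TZDPVL21}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ be any number of steps that the algorithm reaches. All sums run over $t\le T$. Write $\Omega=\Omega_T$, $C=\sum(c_t+\eta)$ and $W=\sum v_t$, and note that $16\iota\le\sqrt\Omega$.

We apply \eqref{eq:freedman} three times, stopping each martingale when an interval first becomes invalid. The conditional variance of $V_t(s_t')^2$ is at most $4B^2v_t$. The conditional variance of the observed cost $\hat c_t$ is at most $c_t$. Taking $\lambda=1/(8B^2)$, $1/(16B\sqrt K)$ and $1/\sqrt K$ gives
\begin{align}
\sum\bigl(P_tV_t^2-V_t(s'_t)^2\bigr)&\le W/2+8B^2\iota,\label{eq:m1}\\
\sum\bigl(V_t(s'_t)-P_tV_t\bigr)&\le W/(16B\sqrt K)+B\sqrt{K\Omega},\label{eq:m2}\\
\sum(\hat c_t-c_t)&\le C/\sqrt K+\sqrt{K\Omega}.\label{eq:m3}
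\end{align}
With probability at least $1-(\Gamma+3)e^{-\iota}\ge1-\delta$, these hold for all $T$, together with the event of Lemma~\ref{lem:conf}. We work on this event.

First we bound $W$. We have
\[
v_t=\bigl(P_tV_t^2-V_t(s'_t)^2\bigr)+\bigl(V_t(s'_t)^2-V_t(s_t)^2\bigr)+\bigl(V_t(s_t)^2-(P_tV_t)^2\bigr).
\]
The middle terms telescope within each epoch. An epoch that ends at the goal contributes at most zero, so by Lemma~\ref{lem:widths} they sum to at most $B^2\Omega$. The last term is at most $2B(c_t+\eta)$, because $e_t\ge0$. With \eqref{eq:m1}, this gives
\[
W\le4BC+3B^2\Omega.
\]
Lemmas~\ref{lem:widths} and~\ref{lem:step} then yield
\[
\sum e_t\le2\sqrt{\Omega(W+C)}+4B\Omega\le5\sqrt{BC\Omega}+8B\Omega.
\]

Next we bound $C$. By the definition of $e_t$,
\[
C=\sum\bigl(V_t(s_t)-V_t(s'_t)\bigr)+\sum\bigl(V_t(s'_t)-P_tV_t\bigr)+\sum e_t.
\]
Let $G\le BK$ be the sum of $V^*_{x_k}(s_0)+\eta\Ts$ over the episodes begun so far. By telescoping, \eqref{eq:optimism} and Lemma~\ref{lem:widths}, the first sum is at most $G+B\Omega$. Using \eqref{eq:m2},
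\begin{equation}\label{eq:self}
C\le G+\frac{C}{4\sqrt K}+B\sqrt{K\Omega}+5\sqrt{BC\Omega}+10B\Omega.
\end{equation}
Since $5\sqrt{BC\Omega}\le C/4+25B\Omega$, we obtain $C\le3BK+71B\Omega$.

In particular, $\eta T\le3BK+71B\Omega_T$ for every $T$ that is reached. As $\Omega_T$ grows like $\log^2T$, the total number of steps is finite. Take $T$ to be this number; then $\Lambda_T=\OO(\Lambda)$. Substituting the bound on $C$ into the right sides of \eqref{eq:self} and \eqref{eq:m3},
\[
R_K\le\eta\Ts K+\OO\bigl(B\sqrt{K\Omega}+B\Omega\bigr)
=\OO\bigl(\Bs\sqrt{K\Omega}+\Bs\Omega+\eta\Ts(K+\Omega)\bigr).
\]
The theorem follows from $\Omega=\OO(d^2S^2A\Lambda^2)$ and the choice of $\eta$.
\end{proof}

If an upper bound on $\Ts$ is known, dividing $\eta$ by it removes the term $\Ts/K$. That upper bound then enters the regret only through $\Lambda$.

\section{Lower bound}

\begin{theorem}\label{thm:lower}
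There are absolute constants $c_1,C_1>0$ with the following property. Let $S\ge8$, $A\ge3$, $\Bs\ge1$,
\[
C_1\log(SA)\le d\le\sqrt{SA}\qquad\text{and}\qquad K\ge d^2S^2A.
\]
For every learner there are an adversary and a model, satisfying Assumption~\ref{ass:proper} with $\Ts\le C_1\Bs S^2d^4$, such that
\[
\E R_K\ge c_1\Bs\, dS\sqrt{\frac{AK}{\log(SA)}}.
\]
The costs are deterministic, known to the learner and independent of the context.
\end{theorem}

For these parameters the first term of Theorem~\ref{thm:upper} dominates the others up to logarithmic factors, so the two bounds match.

The proof has two ingredients. First, we store about $S$ independent bandit problems in the same state--action pairs, one for each next state. A label in the context makes one next state valuable and rare. The other next states are worthless and much more frequent, so their parameters are hidden in noise. Second, the adversary aligns the rest of the context with the parameter of one arm, in such a way that the context looks uniformly random to the learner. The learner must then search all arms, again and again.

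\paragraph{The models.}
Let $M=2^L$ be the largest power of two with $4M\le S$. Set
\[
n=M(A-1),\qquad\ell=\log(2n),\qquad D=\lfloor d/2\rfloor,\qquad m=D-L.
\]
Then $M>S/8$ and $n\ge SA/12$. For $C_1$ large enough, $n\ge16$ and $m\ge\max\{256\ell,\,d/3\}$. Also $m^2\le SA/4\le n\ell$. Further set
\[
J=\Bigl\lfloor\frac{Mm^2}{64\ell}\Bigr\rfloor,\qquad
\tau=\Bigl\lfloor\frac KJ\Bigr\rfloor,\qquad
\Delta=\frac1{64}\sqrt{\frac n\tau},\qquad
\rho=\frac1{24M^2D^2\Bs},\qquad
\zeta=\frac1{4D^2}.
\]
Since $K\ge Jn$, we have $\Delta\le1/64$. Finally, let $\kappa=\bigl(1+\zeta D/(1-\zeta)\bigr)^{-L}$, so that $1/2\le\kappa\le1$.

The unknown parameter $\sigma$ consists of a vector $\sigma_{\alpha,j}\in\{\pm1\}^m$ for each \emph{arm} $\alpha\in\{1,\dots,n\}$ and each \emph{label} $j\in\{\pm1\}^L$. The base SSPs are indexed by $(r,w)\in\{1,\dots,D\}\times\{\pm1\}$; one of them is repeated if $d$ is odd. They are built from four parts.

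\begin{itemize}
\item \emph{Escape.} In every state, one action costs $1$ and reaches $g$ with probability $1/\Bs$. Otherwise it leaves the state unchanged.

\item \emph{Choice of an arm.} The state $s_0$ is the root of a complete binary tree with $M$ leaves. In an inner node, two actions of cost zero move to the two children. The $n$ pairs of a leaf and a non-escape action are the arms.

\item \emph{Pulling an arm.} A pull of $\alpha$ costs $c_0=\kappa\rho\Bs/2\le1$. In the base SSP $(r,w)$, it leads to the state named $j\in\{\pm1\}^L$ with probability
\[
\rho+\frac{\one{w\ne j_r}}{4M}\quad\text{if }r\le L,
\qquad
\rho\Bigl(1+\frac{\Delta D}{m}\,w\,\sigma_{\alpha,j}(r-L)\Bigr)\quad\text{if }r>L.
\]
These numbers are nonnegative and sum to at most $1/2$. The remaining probability goes to $s_0$.

\item \emph{Checking the label.} There is a state for each string $(j_1,\dots,j_l)$ with $1\le l\le L$, and the empty string is $g$. All non-escape actions in such a state cost zero and act alike. In the base SSP $(r,w)$ they return to $s_0$ with probability $\zeta$. Otherwise, if $r\ne l$, the state is unchanged. If $r=l$, the last letter is deleted when $w=j_l$, and the agent returns to $s_0$ when $w\ne j_l$.
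\end{itemize}

This uses $4M-3\le S$ states. All unspecified actions, including those in unused states, are escapes. Always escaping is a proper policy of cost $\Bs$, for every $x\in\cX$. An optimal policy therefore makes at most $\Bs$ escapes and $\Bs/c_0\le4/\rho$ pulls in expectation. Before the first pull and after each pull, it takes at most $L+1/\zeta$ free steps in expectation. So Assumption~\ref{ass:proper} holds with $\Ts=\OO(\Bs S^2d^4)$.

For $i\in\{\pm1\}^L$ and $z\in\{\pm1\}^m$, let $x(i,z)$ be the uniform mixture of the $D$ base SSPs $(r,w_r)$, where $(w_1,\dots,w_D)=(i,z)$. Only these contexts will be used. Under $x(i,z)$, a pull of $\alpha$ leads to $j$ with probability
\begin{equation}\label{eq:pull}
\frac{|\{r:i_r\ne j_r\}|}{4MD}+\rho(1+\Delta\mu_{\alpha,j}),
\qquad\text{where }\mu_{\alpha,j}=\frac{z^\top\sigma_{\alpha,j}}{m}.
\end{equation}
In the absence of escapes, the check started at $j\ne i$ returns to $s_0$. The check started at $i$ reaches $g$ with probability $\kappa$.

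\begin{lemma}\label{lem:kl}
Let $p$ and $p'$ be two next-state distributions of the form \eqref{eq:pull}, with coefficients $(\mu_j)$ and $(\mu'_j)$ in $[-1,1]$. Then
\[
\KL(p\|p')\le\rho\Delta^2\bigl(2(\mu_i-\mu_i')^2+1/m\bigr)\le9\rho\Delta^2.
\]
\end{lemma}

\begin{proof}
We use $\KL(p\|p')\le\sum(p-p')^2/p'$. The outcome $i$ contributes at most $2\rho\Delta^2(\mu_i-\mu'_i)^2$. The other labels contribute at most $M(2\rho\Delta)^2\cdot4MD$, and $s_0$ contributes at most $2(2M\rho\Delta)^2$. The last two amounts sum to at most $24M^2D\rho^2\Delta^2\le\rho\Delta^2/m$.
\end{proof}

\paragraph{The adversary.}
We need the following transportation inequality.

\begin{lemma}[\citealp{Marton86}]\label{lem:marton}
Let $U$ be the uniform distribution on $\{\pm1\}^m$, and let $\pi$ be any distribution on this set. There is a coupling of $\pi$ and $U$ whose expected Hamming distance is at most $\sqrt{m\,\KL(\pi\|U)/2}$.
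\end{lemma}

Draw all entries of $\sigma$ independently and uniformly. The adversary plays $J$ blocks of $\tau$ episodes. It keeps a record $\cH$ of the completed blocks, initially empty. Let $\pi_{\alpha,j}$ be the conditional law of $\sigma_{\alpha,j}$ given $\cH$. A block proceeds as follows.
\begin{enumerate}
\item Draw an arm $\alpha^*$ and a label $i$ uniformly, independently of everything else.
\item Couple $\pi_{\alpha^*,i}$ with $U$ as in Lemma~\ref{lem:marton}. Draw $z$ from the law of the second component, given that the first equals the true $\sigma_{\alpha^*,i}$.
\item Announce $x(i,z)$ for $\tau$ episodes.
\item Append $\alpha^*$, $i$, $\sigma_{\alpha^*,i}$, $z$ and the $\tau$ trajectories to $\cH$.
\end{enumerate}

As a function of $\sigma$, the likelihood of $\cH$ is proportional to a product of transition probabilities and of indicators for the recorded vectors. It does not involve the learner's rule, so neither does the adversary. We may therefore condition on the learner's random bits and treat it as deterministic.

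Each factor of this likelihood involves a single arm. Hence the families $\sigma_\alpha=(\sigma_{\alpha,j})_j$ are independent given $\cH$. Combined with step~2, this shows that
\begin{equation}\label{eq:hidden}
\text{given $(\cH,\alpha^*,i)$, the vector $z$ is uniform and independent of $(\sigma_\alpha)_{\alpha\ne\alpha^*}$.}
\end{equation}

Fix a block. Write $\mu^*=\mu_{\alpha^*,i}$ and $\nu=\max_{\alpha\ne\alpha^*}|\mu_{\alpha,i}|$. By \eqref{eq:hidden}, each $\mu_{\alpha,i}$ in this maximum is an average of $m$ independent signs. It satisfies $\E\exp(m\mu_{\alpha,i}^2/4)\le\sqrt2$, so Jensen's inequality gives
\begin{equation}\label{eq:nu}
\E\nu^2\le4\ell/m,\qquad\E\nu\le1/8.
\end{equation}
Let $N_\alpha$ be the number of pulls of $\alpha$ in the block. Let $Y_\alpha$ be the number of episodes of the block whose last pull is of $\alpha$, so that $\sum_\alpha Y_\alpha\le\tau$. Write $\E'$ for expectation given $(\sigma,\cH,\alpha^*,i,z)$.

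\begin{lemma}\label{lem:block}
For every parameter and every context $x(i,z)$, we have $\rho\,\E'N_\alpha\le3\,\E'Y_\alpha$ for all $\alpha$. Moreover, the conditional expected regret of the block is at least
\[
\frac{\Bs\tau\Delta}{2}\Bigl(\mu^*-\nu-2\Delta-\frac{2\,\E'Y_{\alpha^*}}{\tau}\Bigr).
\]
\end{lemma}

\begin{proof}
After each pull, sample in advance the moves that the check would make without escapes. Call the pull \emph{successful} if these moves lead to $g$. A pull of $\alpha$ is successful with probability $\kappa\rho(1+\Delta\mu_{\alpha,i})$. An escape either ends the episode or changes nothing, so a successful pull is the last pull of its episode. Hence
\begin{equation}\label{eq:last}
\kappa\rho(1-\Delta)\,\E'N_\alpha\le\E'Y_\alpha,
\end{equation}
which gives the first claim. The number $N_{\rm esc}$ of escapes has mean at most $\Bs\tau$. It follows that all episodes end almost surely.

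Every episode contains a successful pull or ends with an escape. Thus
\[
\tau\le\sum_\alpha\kappa\rho(1+\Delta\mu_{\alpha,i})\,\E'N_\alpha+\E'N_{\rm esc}/\Bs.
\]
The cost of the block is $Z=c_0\sum_\alpha N_\alpha+N_{\rm esc}$. Multiplying the last display by $\Bs/2$ gives
\[
\Bs\tau/2\le(1+\Delta\nu)\,\E'Z+\Delta c_0\,\E'N_{\alpha^*}.
\]
By \eqref{eq:last}, $c_0\,\E'N_{\alpha^*}\le\Bs\,\E'Y_{\alpha^*}$. Therefore
\[
\E'Z\ge\frac{\Bs\tau}{2}(1-\Delta\nu)-\Bs\Delta\,\E'Y_{\alpha^*}.
\]
On the other hand, the policy that always pulls $\alpha^*$ shows that
\[
V^*_{x(i,z)}(s_0)\le\frac{\Bs}{2(1+\Delta\mu^*)}\le\frac{\Bs}{2}\bigl(1-\Delta\mu^*+2\Delta^2\bigr).
\]
Subtracting $\tau$ times this bound proves the second claim.
\end{proof}

The next lemma says that one block is too short to find $\alpha^*$. It adapts the argument of \citet{ACFS02}.

\begin{lemma}\label{lem:search}
In every block, $\E Y_{\alpha^*}\le\tau/8$.
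\end{lemma}

\begin{proof}
Condition on $(\cH,i,z)$. By \eqref{eq:hidden}, $\alpha^*$ is still uniform. Let $\mathbb{Q}_\alpha$ be the law of the trajectories of the block given $\alpha^*=\alpha$. Let $\mathbb{Q}_0$ be their law under context $x(i,z)$ when $\sigma$ is drawn from its conditional law given $\cH$ alone.

In both mixtures the arms are independent, and only the law of $\sigma_\alpha$ differs. Couple the two parameters so that they agree on all other arms. Convexity of the divergence, the chain rule, and Lemmas~\ref{lem:kl} and~\ref{lem:block} give
\[
\KL(\mathbb{Q}_0\|\mathbb{Q}_\alpha)\le9\rho\Delta^2\,\E_{\mathbb{Q}_0}N_\alpha\le27\Delta^2\,\E_{\mathbb{Q}_0}Y_\alpha.
\]
Since $Y_\alpha\ge0$ and $\sum_\alpha Y_\alpha\le\tau$, the inequalities of Pinsker and Jensen yield
\[
\frac1n\sum_\alpha\E_{\mathbb{Q}_\alpha}Y_\alpha\le\frac\tau n+\tau\sqrt{\frac{27\Delta^2\tau}{2n}}\le\frac{\tau}{16}+\frac{\tau}{16}.\qedhere
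\]
\end{proof}

The last lemma shows that the adversary can keep this up for all $J$ blocks. The reason is that $z$ is nearly orthogonal to the parameters of the wrong arms, so the search reveals little about them.

\begin{lemma}\label{lem:info}
In every block, $\E\mu^*\ge3/4$.
\end{lemma}

\begin{proof}
We bound the growth of the mutual information $I(\sigma;\cH)$ in one block, taking the new items in the order of step~4. The pair $(\alpha^*,i)$ adds nothing. The vector $\sigma_{\alpha^*,i}$ adds at most $m\log2\le n\ell/m$. Given these items and $\cH$, the vector $z$ is independent of $\sigma$.

The trajectories add at most their expected divergence from any reference law determined by the preceding items. As reference we take the model \eqref{eq:pull} in which $\mu_{\alpha^*,i}$ has its true value and all other coefficients are zero. By Lemma~\ref{lem:kl}, each pull contributes at most $\rho\Delta^2(2\nu^2+1/m)$, and the other steps contribute nothing. By Lemma~\ref{lem:block}, $\rho\,\E'\sum_\alpha N_\alpha\le3\tau$. With \eqref{eq:nu}, the trajectories add at most
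\[
3\tau\Delta^2\,\frac{8\ell+1}{m}\le\frac{n\ell}{m}.
\]
Thus $I(\sigma;\cH)\le2Jn\ell/m\le nMm/32$ at the start of every block.

The vectors $\sigma_{\alpha,j}$ are independent under the prior, so
\[
\E\,\KL(\pi_{\alpha^*,i}\|U)=\frac1{nM}\sum_{\alpha,j}I(\sigma_{\alpha,j};\cH)\le\frac{I(\sigma;\cH)}{nM}\le\frac m{32}.
\]
By Lemma~\ref{lem:marton} and Jensen's inequality, the expected Hamming distance between $z$ and $\sigma_{\alpha^*,i}$ is at most $m/8$. This is equivalent to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:nu} and Lemmas~\ref{lem:block}--\ref{lem:info}, each block has expected regret at least
\[
\frac{\Bs\tau\Delta}{2}\Bigl(\frac34-\frac18-\frac18-\frac14\Bigr)=\frac{\Bs\sqrt{n\tau}}{512}.
\]
In the remaining $K-J\tau$ episodes the adversary repeats its last context. All policies are proper under it, so these episodes have nonnegative expected regret. Since $\tau\ge K/(2J)$,
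\[
\E R_K\ge\frac{\Bs}{512}\sqrt{\frac{nJK}{2}}.
\]
Now $nJ$ is at least a constant multiple of $d^2S^2A/\log(SA)$. The bound holds on average over $\sigma$, and hence for some fixed $\sigma$.
\end{proof}

The theorem also limits high-probability guarantees. In these instances, the remainder of an episode has expected cost at most $2\Bs$ under any strategy. The total cost thus has second moment at most $8\Bs^2K^2$. By the Cauchy--Schwarz inequality, the regret reaches half the bound of Theorem~\ref{thm:lower} with probability at least a constant times $1/K$. So Theorem~\ref{thm:upper} with, say, $\delta=K^{-2}$ is tight up to logarithmic factors.

\section{Extended dynamic programming}\label{sec:dp}

It remains to solve \eqref{eq:plan}. As in \citet{JOA10} and \citet{AN14}, the choice of a transition law is treated as part of the action. Because the state space has loops, we replace backward induction by a linear program. Write $\cT V$ for the right side of \eqref{eq:plan}, and consider
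\begin{equation}\label{eq:lp}
\text{maximize }\sum_{s\in\cS}V(s)\qquad\text{subject to}\quad0\le V\le\cT V.
\end{equation}

\begin{lemma}\label{lem:dp}
Suppose that the intervals at context $x$ contain the true values. Then \eqref{eq:lp} has a maximizer. Every maximizer solves \eqref{eq:plan} and satisfies $V\le V_x^*+\eta\Ts$. One can be found by a linear program with $\OO(S^2A)$ variables and constraints.
\end{lemma}

\begin{proof}
The zero function is feasible. Any feasible $V$ satisfies
\[
V(s)\le c_x(s,\pi_x^*(s))+\eta+P_x(\cdot|s,\pi_x^*(s))V.
\]
Iterating this along the proper policy $\pi_x^*$ gives $V\le V_x^*+\eta\Ts$. The feasible set is therefore compact. Since $\cT$ is monotone, $\cT V$ is feasible whenever $V$ is. As $\cT V\ge V$, a maximizer has $V=\cT V$.

Let $[f_j^-,f_j^+]$, for $j\in\cS\cup\{g\}$, be the intervals that define $\cP(s,a)$. By duality, $\min_{p\in\cP(s,a)}pV$ equals
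\[
\max\Bigl\{\lambda+\sum_j\bigl(\gamma^-_jf_j^--\gamma^+_jf_j^+\bigr)\;:\;\lambda+\gamma^-_j-\gamma^+_j=V(j),\ \ \gamma^\pm_j\ge0\Bigr\}.
\]
Introducing these variables for each $(s,a)$ makes the constraints of \eqref{eq:lp} linear.
\end{proof}

\section{Conclusions}

We have shown that the minimax regret of linear contextual SSPs is $\widetilde\Theta(\Bs dS\sqrt{AK})$ for the parameters of Theorem~\ref{thm:lower}. It is attained in polynomial time per step, without knowledge of $\Bs$ or $\Ts$.

The closest earlier result is that of \citet{PC25}. For general costs, Theorem~\ref{thm:upper} lowers the exponent of $K$ from $2/3$ to $1/2$ and removes the factor $\Ts$ from the leading term. For costs bounded below, it improves their leading term by $\sqrt{S\Bs/c_{\min}}$. For linear mixture SSPs of dimension $d'$, \citet{DHZG23} obtain the leading term $\tO(\Bs d'\sqrt K)$. They do not treat changing contexts. Even a direct extension would have $d'$ of order $dS^2A$, and would exceed our rate by $S\sqrt A$.

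Without side information, \citet{RCMK20} used entrywise Bernstein intervals to obtain $\tO(\Bs S\sqrt{AK})$. The extra $\sqrt S$ was later removed \citep{CEMR21,TZDPVL21}. \citet{AN14} likewise attribute a loss in their bound to estimating the entries one by one. Theorem~\ref{thm:lower} shows that linear dependence on $S$ returns once the context has logarithmic dimension.

Linear side information with a fixed horizon $H$ was studied by \citet{MJST18}, \citet{DLWB19} and \citet{MT20}. The last paper proves an upper bound of order $dSH^2\sqrt{AK}$ and a lower bound of order $H\sqrt{dSAK}$, and asks to close the gap. For shortest paths, we find that the larger dependence on $d$ and $S$ is the correct one.

Adaptivity is known to have a price in linear models. \citet{Lattimore23} showed that adaptive designs widen confidence intervals. \citet{Jin26} proved that linear bandits in dimension $d'$ with $n\le d'$ adaptively chosen actions have minimax regret $\widetilde\Theta(n^{1/4}\sqrt{d'K})$. With a single label, our construction gives the same rate at $d'=nd$ and $n\approx d^2$. It does so with a more restricted adversary, which must show one common context to all arms.

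Some cases remain open. Theorem~\ref{thm:upper} holds for every $d$, but our lower bound does not cover $d>\sqrt{SA}$ or dimensions below a multiple of $\log(SA)$. The lower bound also uses an adaptive adversary and episodes of polynomial length. We do not claim that it holds for contexts fixed in advance, or when $\Ts$ is close to $\Bs$. Finally, the regret analysis uses linearity only in Lemmas~\ref{lem:conf} and~\ref{lem:widths}. Analogues of these two lemmas would extend it to nonlinear models.

\end{document}
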